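# Three Different Views Cost a Cube: Sharp Sample Complexity for Multi-View Latent Variable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods learn the components of a nonparametric multi-view model from a number of samples that is polynomial in $1/\sigma$, where $\sigma$ is the smallest nonzero singular value of the cross-view covariance operators. Models with different views are usually handled by reducing them to models with identical views. We determine the optimal sample complexity and show that no such reduction can be lossless. With three different views and $k\ge3$ components, estimating the component embeddings to accuracy $\epsilon$ takes $\Theta(\sigma^{-3}\epsilon^{-2})$ samples. With identical views, or with a fourth view, it takes $\Theta(\sigma^{-2}\epsilon^{-2})$. The constants depend neither on $k$ nor on the mixing weights. For $k\ge4$, the cubic lower bound holds even when the components are well separated in every view. We attain it with a polynomial-time kernel algorithm, and we give a model on which the standard reduction has asymptotic variance of order at least $\sigma^{-6}$.

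## 1 Introduction

In a multi-view model, several observations are conditionally independent given a hidden label with $k$ values. Topic models, hidden Markov models and crowdsourcing all have this structure, and their parameters can be recovered from moments of order at most three (Anandkumar et al., 2012b, 2014). Song, Anandkumar, Dai and Xie (2013) extended this approach to nonparametric components by using kernel embeddings. Their guarantee asks for about $k^2/\sigma^3$ samples and is stated for identically distributed views. For different views, they first symmetrize the moments, following Anandkumar et al. (2012a).

In this paper we determine how far that guarantee can be improved. For estimating the embeddings to accuracy $\epsilon$ with confidence $1-\delta$, the answer is as follows.

| Views | Optimal sample size for $k\ge3$ |
|---|---|
| three, identical | $\Theta(\sigma^{-2}\epsilon^{-2}\log(1/\delta))$ |
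| three, different | $\Theta(\sigma^{-3}\epsilon^{-2}\log(1/\delta))$ |
| any fixed number $\ell\ge4$, different | $\Theta(\sigma^{-2}\epsilon^{-2}\log(1/\delta))$ |

The middle row is our main result. Its lower bound comes from an explicit curve of models. Along the curve the components move by a constant and stay well separated, while the law of the observations moves by only $O(\sigma^{3/2})$. The upper bounds use the fact that a latent direction can be weakly observed in at most one view. This lets us symmetrize by weighted least squares, so that each part of the latent tensor is read from the views that see it well.

Earlier upper bounds for different views have larger exponents or need more parameters. The bound of Anandkumar et al. (2012b) also involves $k$, a separation and a condition number. Zhang et al. (2014) use the same singular value assumption as we do. For symmetrization followed by the power method in crowdsourcing, they obtain a sample size scaling as $k^5\pi_{\min}^{-2}\sigma^{-13}$. Their lower bound does not involve $\sigma$.

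The closest lower bounds are those of Abraham, Gassiat and Naulet (2023) for two-state hidden Markov models. There the difficulty comes from two emission distributions approaching each other. Expressed through $\sigma$, their rates have exponent three for the transition probabilities and exponent two for the emissions. Our example needs no such collision, and it forces exponent three on the components themselves. Tang et al. (2026) give minimax rates for a different target, the joint probability tensor. Lu and Foster (2012) weight three views for the purpose of dimension reduction.

## 2 Notation

We write $\|\cdot\|$ for the norm of a vector and for the Hilbert–Schmidt norm of an operator or tensor. The operator norm is $\|\cdot\|_{\rm op}$, and $\sigma_k(\cdot)$ is the $k$-th largest singular value. For a third-order tensor $T$, the product $(A_1\otimes A_2\otimes A_3)T$ applies $A_t$ to mode $t$, and $T(x)$ is the matrix obtained by contracting the last mode with $x$. For $Q\succeq0$ we put
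$$f(Q):=Q(I+Q)^{-1}=I-(I+Q)^{-1}.$$
The positive constants $c,C$, and those hidden in $\lesssim$, depend only on the number of views $\ell$.

## 3 Kernel Embedding of Distributions

Let $\kappa$ be a kernel with feature map $\phi$, scaled so that $\kappa(x,x)\le1$. For distinct views $s,t,u$, define
$$\mathcal C_{st}=\mathbb E[\phi(X_s)\otimes\phi(X_t)],\qquad \mathcal C_{stu}=\mathbb E[\phi(X_s)\otimes\phi(X_t)\otimes\phi(X_u)].$$
Their empirical versions are averages of $m$ independent terms of norm at most one. Each therefore has expected error at most $m^{-1/2}$. By the bounded differences inequality, with probability at least $1-\delta/2$, all of them satisfy
$$\|\hat{\mathcal C}_{st}-\mathcal C_{st}\|,\ \|\hat{\mathcal C}_{stu}-\mathcal C_{stu}\|\le\epsilon_0:=C\sqrt{\log(2/\delta)/m}.\tag{1}$$

The lower bounds require the kernel to distinguish $k$ points.

**Condition (K).** Some $k$ points have Gram matrix $\succeq I/2$.

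This holds for the delta kernel on at least $k$ symbols. It also holds for the Gaussian and Laplace kernels on $\mathbb R^d$ at every bandwidth, by taking distant points. For distributions supported on these $k$ points, embedding shrinks Euclidean distances between probability vectors by a factor of at most $\sqrt2$. It shrinks the singular values of pairwise probability tables by a factor of at most $2$.

## 4 Multi-View Latent Variable Models

### 4.1 The Estimation Problem

The variables $X_1,\dots,X_\ell$ are independent given $H\in[k]$. Put $\pi_h=\mathbb P(H=h)$ and $\mu_{t,h}=\mathbb E[\phi(X_t)\mid H=h]$. Then
$$\mathcal C_{st}=\sum_h\pi_h\,\mu_{s,h}\otimes\mu_{t,h},\qquad \mathcal C_{stu}=\sum_h\pi_h\,\mu_{s,h}\otimes\mu_{t,h}\otimes\mu_{u,h}.$$
Let $\mathcal M_\ell(k,\sigma)$ be the class of models with $\sigma_k(\mathcal C_{st})\ge\sigma$ for all $s\ne t$. Let $\mathcal M^=_\ell(k,\sigma)$ be the subclass in which all views have the same conditional distributions.

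For a class $\mathcal M$, let $m^*(\mathcal M)$ be the least sample size at which some estimator achieves
$$\min_{\text{permutations }p}\ \max_{t,h}\|\hat\mu_{t,p(h)}-\mu_{t,h}\|\le\epsilon\tag{2}$$
with probability at least $1-\delta$ under every model in $\mathcal M$.

### 4.2 A Nearly Unidentifiable Family

We construct four components on four symbols. For $z\in[2,2.1]$, direct multiplication shows that
$$\frac1{z^2-z+1}\begin{pmatrix}z-1&z(z-1)&z\\ z&z-1&-z(z-1)\\ z(z-1)&-z&z-1\end{pmatrix}$$
is orthogonal. Write its $h$-th row as $\sqrt{q_h}\,(1,\alpha_h,\beta_h)$. Give $H$ the weights $(q_1,q_2,q_3,1)/2$, and define three functions of $H$:
$$\alpha=\Big(z,\frac{z-1}z,\frac1{1-z},0\Big),\qquad \beta=\Big(\frac z{z-1},1-z,\frac1z,0\Big),\qquad \gamma=(1,1,1,-1).$$
Orthogonality and the choice of weights give
$$\mathbb E\alpha=\mathbb E\beta=\mathbb E\gamma=\mathbb E\alpha\beta=0,\qquad \mathbb E\alpha^2=\mathbb E\beta^2=\tfrac12.$$
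We also have the pointwise identities
$$\alpha\beta=\alpha+\beta,\qquad \alpha\gamma=\alpha,\qquad \beta\gamma=\beta,\qquad \gamma^2=1.$$
In particular $\mathbb E\alpha^2\beta=\mathbb E\alpha\beta^2=1/2$. Thus *among the moments of $(\alpha,\beta,\gamma)$ of degree at most three, only $\mathbb E\alpha^3$ and $\mathbb E\beta^3$ can depend on $z$.*

To hide these two moments, set
$$\tilde\alpha=\alpha-2\mathbb E[\alpha^3]\gamma,\qquad \tilde\beta=\beta-2\mathbb E[\beta^3]\gamma,$$
so that $\mathbb E\tilde\alpha\alpha^2=\mathbb E\tilde\beta\beta^2=0$. For $0<\tau\le1$, assign the three views the signals
$$y_1=(\tau^2\tilde\alpha,\ \beta,\ \tau\gamma),\qquad y_2=(\alpha,\ \tau^2\tilde\beta,\ \tau\gamma),\qquad y_3=(\alpha,\ \beta,\ \tau\gamma).$$
Let $\chi_0=1,\chi_1,\chi_2,\chi_3$ be orthonormal functions for the uniform distribution on the symbols. Define
$$\mathbb P(X_t=x\mid H=h)=\frac14\Big(1+a\sum_{i=1}^3y_{t,i}(h)\chi_i(x)\Big),\tag{3}$$
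where the constant $a>0$ is small enough that all these probabilities are at least $1/8$. Let $P_z$ be the law of $(X_1,X_2,X_3)$.

**Proposition 1 (Hard Family).** For $\tau\le c$ and $z\in[2,2.1]$:

1. Every pairwise probability table has smallest singular value at least $c\tau^2$.
2. $\mathrm{KL}(P_z\|P_2)\le C\tau^6(z-2)^2$.
3. In each view, the four conditional probability vectors are at least $c$ apart. One of them is at distance at least $c(z-2)$ from all four vectors of that view at parameter $2$.

*Proof.* (1) The signals are centered. In the orthonormal basis $(\chi_i/2)$, the table for views $s,t$ is therefore $\frac14\operatorname{diag}(1,a^2\mathbb E[y_sy_t^\top])$. Up to errors $O(\tau^3)$, the matrices $\mathbb E[y_sy_t^\top]$ for the pairs $12$, $13$ and $23$ are
$$\operatorname{diag}\big(\tfrac{\tau^2}2,\tfrac{\tau^2}2,\tau^2\big),\qquad \operatorname{diag}\big(\tfrac{\tau^2}2,\tfrac12,\tau^2\big),\qquad \operatorname{diag}\big(\tfrac12,\tfrac{\tau^2}2,\tau^2\big).$$

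(2) Put $y_{t,0}=1$. The coefficients of $P_z$ in the basis $\chi_i\otimes\chi_j\otimes\chi_l$ are constant multiples of $\mathbb E[y_{1,i}y_{2,j}y_{3,l}]$. Each of these equals $\tau^n$ times a smooth function of $z$ alone, for some integer $n\ge0$. We check that this function is constant whenever $n\le2$.

- Suppose that neither $\tilde\alpha$ nor $\tilde\beta$ occurs. Then $\alpha$ and $\beta$ each occur at most twice, so the moment is constant.
- Suppose that $\tilde\alpha$ occurs. Since $n\le2$, the other two factors multiply to $1,\alpha,\beta,\alpha^2$ or $\alpha\beta$. The corresponding expectations with $\tilde\alpha$ are $0,\frac12,0,0,\frac12$.
- The case of $\tilde\beta$ is the same, with $\alpha$ and $\beta$ exchanged.

Hence $|P_z-P_2|\le C\tau^3(z-2)$ pointwise. Since $P_2\ge8^{-3}$, the inequality $\mathrm{KL}\le\chi^2$ proves the claim.

(3) The distance between two vectors of the form (3) is $a/2$ times the distance between their signals. The values of $\alpha$ are at least $0.4$ apart, and so are those of $\beta$. At $z=2$, both functions take the values $\{2,\frac12,-1,0\}$. Both $\alpha_1=z$ and $\beta_2=1-z$ are at distance $z-2$ from this set. Every view carries $\alpha$ or $\beta$ unscaled. ∎

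## 5 Kernel Algorithm

We first describe the geometry of the population moments, and then give the estimator. It takes $k$, $\sigma$ and $\delta$ as inputs.

### 5.1 Population Case

Identify the span of the embeddings in each view with $\mathbb R^k$. Let $v_1,\dots,v_k$ be any orthonormal basis of $\mathbb R^k$, and put $\lambda_h=\pi_h^{-1/2}$. Define invertible matrices $B_t$ by
$$\mu_{t,h}=\sqrt\sigma\,\lambda_hB_tv_h.$$
Then
$$M_{st}:=\mathcal C_{st}/\sigma=B_sB_t^\top,\qquad \sigma^{-3/2}\mathcal C_{123}=(B_1\otimes B_2\otimes B_3)T,\qquad T:=\sum_h\lambda_hv_h^{\otimes3}.$$
A change of the basis $(v_h)$ multiplies all the $B_t$ on the right by the same orthogonal matrix.

For $s\ne t$ we have
$$\|M_{st}^{-1}\|_{\rm op}\le1,\qquad \|B_t\|_{\rm op},\ \|B_t^{-1}\|_{\rm op},\ \lambda_h,\ \lambda_h\|B_tv_h\|\ \le\ \sigma^{-1/2}.\tag{4}$$
The first bound is the assumption on the model. The bounds on $B_t$ and $\lambda_hB_tv_h$ follow from $\|\mu_{t,h}\|\le1$. The remaining two follow from $B_s^{-1}=B_t^\top M_{st}^{-1}$ and
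$$1=(B_tv_h)^\top M_{st}^{-1}(B_sv_h)\le\pi_h/\sigma.$$

Put $Q_t=B_t^\top B_t$, $\Gamma_t=B_tB_t^\top$ and $\Omega_t=(I+\Gamma_t)^{-1/2}$. Note that $B_t^\top\Omega_t^2B_t=f(Q_t)$.

The first bound in (4) says that $Q_t\succeq Q_s^{-1}$. It follows that $Q_t\otimes Q_s\succeq(Q_s\otimes Q_t)^{-1}$. The function $f$ preserves the semidefinite order, and $f(Q)+f(Q^{-1})=I$. Therefore
$$f(Q_s)+f(Q_t)\succeq I,\qquad f(Q_s\otimes Q_t)+f(Q_t\otimes Q_s)\succeq I.\tag{5}$$
These inequalities make precise that no direction is weak in two views.

### 5.2 Finite Sample Case

Write $\zeta=\epsilon_0/\sigma$ and $\eta=\epsilon_0/\sigma^{3/2}$. If a step below is undefined, the estimator returns an arbitrary answer.

**Step 1.** For each $t$, choose $s\ne t$ and project view $t$ onto the $k$ leading left singular vectors of $\hat{\mathcal C}_{ts}$. This is a kernel SVD and needs only Gram matrices, as in Song et al. (2013). Replace $\sigma$ by $\sigma/2$. Express all moments in the resulting coordinates, and put $\hat M_{st}=\hat{\mathcal C}_{st}/\sigma$.

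**Step 2.** Estimate $\Gamma_1=M_{12}M_{32}^{-1}M_{31}$ by making the least costly correction that restores its symmetry. Set $L=\hat M_{12}\hat M_{32}^{-1}$ and $R=\hat M_{32}^{-1}\hat M_{31}$, and let
$$\hat\Gamma_1=L\hat M_{31}+F_0+LF_1+F_2R+LF_3R.\tag{6}$$
Here the matrices $F_i$ minimize $\zeta^{-2}\|F_0\|^2+\sum_{i=1}^3\|F_i\|^2$ subject to the linear constraint $\hat\Gamma_1=\hat\Gamma_1^\top$. Obtain each $\hat\Gamma_t$ in the same way, using two other views. Put $\hat\Omega_t=(I+\hat\Gamma_t)^{-1/2}$.

**Step 3.** Form the symmetric block matrix with diagonal blocks $\hat\Omega_t\hat\Gamma_t\hat\Omega_t$ and off-diagonal blocks $\hat\Omega_s\hat M_{st}\hat\Omega_t$. Let $\hat V\hat V^\top$ be its nearest positive semidefinite matrix of rank at most $k$. Split $\hat V$ into $k\times k$ blocks $\hat V_t$, and put $\hat B_t=\hat\Omega_t^{-1}\hat V_t$.

### 5.3 Symmetrization

The last two steps depend on the number of views. For three views they are as follows.

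**Step 4.** Put $\hat{\mathbf B}=\hat B_1\otimes\hat B_2\otimes\hat B_3$ and $\hat\Omega_{st}=(I+\hat\Gamma_s\otimes\hat\Gamma_t)^{-1/2}$. Let $\hat T$ minimize
$$\sum_{u=1}^3\big\|(\hat\Omega_{st}\otimes\hat\Omega_u)\big(\sigma^{-3/2}\hat{\mathcal C}_{123}-\hat{\mathbf B}Z\big)\big\|^2$$
over symmetric tensors $Z$. In each term, $s<t$ are the two indices other than $u$, and each operator acts on the modes in its subscript.

**Step 5.** Apply the procedure of Appendix A to $\hat T$, obtaining estimates $\hat w_h$ of $w_h:=\lambda_hv_h$. Return $\hat\pi_h=\|\hat w_h\|^{-2}$ and $\hat\mu_{t,h}=\sqrt\sigma\,\hat B_t\hat w_h$.

For $\ell\ge4$ we use the following steps instead.

**Step 4′.** For each view $u$, let $\hat S_u$ minimize
$$\sum_{s,t}\big\|(\hat\Omega_s\otimes\hat\Omega_t\otimes I)\hat{\mathcal C}_{stu}/\sigma-(\hat V_s\otimes\hat V_t\otimes I)Z\big\|^2$$
over all tensors $Z$. The sum is over ordered pairs of distinct views other than $u$.

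**Step 5′.** Stack the $\hat S_u$ along the third mode. Find the nearest tensor of the form $\sum_j\hat v_j\otimes\hat v_j\otimes\hat\mu_j$, with $(\hat v_j)$ an orthonormal basis. Return $\hat\mu_j=(\hat\mu_{1,j},\dots,\hat\mu_{\ell,j})$.

## 6 Sample Complexity

**Theorem 1 (Lower Bounds).** Assume (K), and let $\sigma\le c/k$, $\epsilon\le c$ and $\delta\le1/8$.

(a) For $k\ge3$,
$$m^*(\mathcal M_3(k,\sigma))\ge\frac{c\log(1/\delta)}{\sigma^3\epsilon^2}.$$
For $k\ge4$, this holds even on the subclass where all weights are at least $c/k$ and the embeddings within each view are at least $c$ apart. On that subclass it also holds for estimating the embeddings of any single prescribed view, or the weights alone, to accuracy $\epsilon$.

(b) For $k\ge2$ and $\ell\ge3$,
$$m^*(\mathcal M^=_\ell(k,\sigma))\ge\frac{c\log(1/\delta)}{\sigma^2\epsilon^2}.$$

**Theorem 2 (Upper Bounds).** Let $\epsilon,\delta\in(0,1)$.

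(a) On $\mathcal M_3(k,\sigma)$, suppose that $m\ge C\sigma^{-3}\epsilon^{-2}\log(2/\delta)$. With probability at least $1-\delta$, Steps 1–5 achieve (2), and the same permutation gives $|\hat\pi_{p(h)}/\pi_h-1|\le\epsilon$ for every $h$. They use $\mathrm{poly}(m,k)$ kernel evaluations, arithmetic operations and symmetric eigendecompositions of polynomial size.

(b) On $\mathcal M_\ell(k,\sigma)$ with $\ell\ge4$, and on $\mathcal M_3^=(k,\sigma)$, a sample of size $m\ge C\sigma^{-2}\epsilon^{-2}\log(2/\delta)$ suffices for (2) with probability at least $1-\delta$.

The two theorems give the table in Section 1. Their proofs are in Appendices B and C.

**Remarks.** By (4), every model has $\sigma\le\pi_{\min}\le1/k$. Theorem 1 therefore covers the whole range of $\sigma$, up to a constant factor.

The factor $k^2$ in the sample size of Song et al. can be removed entirely. For the embeddings, their exponent three can be lowered to two when the views are identical. For three different views, three is the exact exponent.

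Step 5′ is nonconvex, and we make no running time claim in Theorem 2(b).

## 7 Comparison with Standard Symmetrization

Consider the delta kernel on $k$ symbols. Up to a rotation, the symmetrization and whitening used by Song et al. compute
$$\hat A=\hat{\mathcal C}_{31}\hat{\mathcal C}_{21}^{-1}\hat{\mathcal C}_{23},\qquad \hat W=(\hat A^\top\hat A)^{-1/4},$$
$$\tilde T=\big(\hat W\hat{\mathcal C}_{32}\hat{\mathcal C}_{12}^{-1}\otimes\hat W\hat{\mathcal C}_{31}\hat{\mathcal C}_{21}^{-1}\otimes\hat W\big)\hat{\mathcal C}_{123}.$$
We grant the power method an exact solution of $\tilde T(v)v=\lambda v$, $\|v\|=1$, namely the one near the $h$-th population eigenpair. The resulting estimate is $\tilde\mu_{3,h}=\hat W^{-1}\lambda v$.

**Proposition 2 (Cost of Symmetrization).** For every $\sigma\le1/64$, there is a model in $\mathcal M_3(4,\sigma)$ with uniform weights such that $\sqrt m(\tilde\mu_{3,h}-\mu_{3,h})$ converges in law to a centered Gaussian whose covariance has operator norm at least $c\sigma^{-6}$.

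*Proof.* Let $H$ and the $X_t$ take values in $\{\pm1\}^2$, with nontrivial characters $\chi_1,\chi_2$ and $\chi_3=\chi_1\chi_2$. Put $b=16\sigma$, and use the conditional probability matrices
$$K_t(x,h)=\frac14\Big(1+b\,\chi_t(x)\chi_t(h)+\frac14\sum_{i\ne t}\chi_i(x)\chi_i(h)\Big)\ge\frac1{16}.$$
They are symmetric and positive definite. The matrix $\mathcal C_{st}=K_sK_t/4$ has smallest singular value $b/16=\sigma$. At the population moments, $\hat W=2K_3^{-1}$ and
$$\tilde T=8(K_1^{-1}\otimes K_2^{-1}\otimes K_3^{-1})\mathcal C_{123}=2\sum_he_h^{\otimes3}.$$
At $(v,\lambda)=(e_h,2)$, the linearization of the eigenpair equation is $(\dot v,\dot\lambda)\mapsto-2\dot v-\dot\lambda e_h$, for $\dot v\perp e_h$. This map is invertible. Hence $\tilde\mu_{3,h}$ is locally a smooth function of the empirical law, and the delta method gives a centered Gaussian limit.

Now perturb the joint law $P$ in the direction $\chi=\chi_1\otimes\chi_2\otimes\chi_3$. The pairwise marginals do not change, so $\tilde T$ has derivative $8b^{-3}\chi$. Consequently $\lambda v$ has derivative $8b^{-3}\chi_1(h)\chi_1$, and $\tilde\mu_{3,h}$ has derivative $b^{-3}\chi_1(h)\chi_1$.

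Let $\psi$ be the gradient of $\langle\chi_1/2,\tilde\mu_{3,h}\rangle$ with respect to the joint law. The limiting variance of this coordinate is $\operatorname{Var}_P\psi$. Since $\chi$ sums to zero and $P\ge16^{-3}$, the Cauchy–Schwarz inequality gives
$$4b^{-6}=\langle\psi-\mathbb E_P\psi,\chi\rangle^2\le\operatorname{Var}_P(\psi)\sum_x\frac1{P(x)}\le64\cdot16^3\operatorname{Var}_P(\psi).\qquad∎$$

On this model, the standard method has asymptotic error of order at least $\sigma^{-3}/\sqrt m$. Theorem 2 gives error $O(\sigma^{-3/2}/\sqrt m)$.

## References

- K. Abraham, E. Gassiat and Z. Naulet (2023). Fundamental limits for learning hidden Markov model parameters. *IEEE Trans. Inf. Theory*. arXiv:2106.12936.
- A. Anandkumar, D. Foster, D. Hsu, S. Kakade and Y.-K. Liu (2012a). A spectral algorithm for latent Dirichlet allocation. arXiv:1204.6703.
- A. Anandkumar, D. Hsu and S. Kakade (2012b). A method of moments for mixture models and hidden Markov models. arXiv:1203.0683.
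- A. Anandkumar, R. Ge, D. Hsu, S. Kakade and M. Telgarsky (2014). Tensor decompositions for learning latent variable models. *JMLR* 15.
- A. Auddy and M. Yuan (2020). Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024.
- A. Hoffman and H. Wielandt (1953). The variation of the spectrum of a normal matrix. *Duke Math. J.* 20.
- F. Kittaneh (1985). On Lipschitz functions of normal operators. *Proc. AMS* 94.
- Y. Lu and D. Foster (2012). Optimal weighting of multi-view data with low dimensional hidden states. arXiv:1209.5477.
- T. Ma, J. Shi and D. Steurer (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.
- L. Song, A. Anandkumar, B. Dai and B. Xie (2013). Nonparametric estimation of multi-view latent variable models. arXiv:1311.3287.
- R. Tang, J. Chhor, O. Klopp, A. Tsybakov and A. Zhang (2026). Optimal estimation of discrete multiview distributions under heteroskedastic multinomial sampling. arXiv:2605.24858.
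- A. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.
- Y. Zhang, X. Chen, D. Zhou and M. Jordan (2014). Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. arXiv:1406.3824.

# Appendix

## A Robust Tensor Decomposition

We need a decomposition method that tolerates constant error for every $k$ and for widely varying $\lambda_h$. Dimension-free perturbation bounds for orthogonal decompositions are known (Auddy and Yuan, 2020). So is the idea of isolating a component by a Gaussian contraction (see Ma et al., 2016). We add a penalty that selects the scale of the component.

Suppose that $\hat T$ is symmetric and that $\|\hat T-T\|\le\xi$ for a known $\xi$. Regard $\hat T$ as a $k^2\times k$ matrix, and put $\hat\Lambda=(\hat T^\top\hat T)^{1/2}$ and $K=\sqrt{2\log(8k)}$. For each eigenvalue $r$ of $\hat\Lambda$, repeat the following $Ck^5\log(2k/\delta)$ times.

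1. Draw a standard Gaussian vector $g$, and compute a top unit eigenvector $x$ of $\hat T(g)-2K|\hat\Lambda-rI|$.
2. Set $w=\hat T(x)x$, and keep it if $\|\hat T(x)-xw^\top\|\le19\xi$.

Return a maximal subset of the kept vectors whose pairwise distances exceed one.

**Lemma 1.** If $\xi\le1/100$, then with probability at least $1-\delta/2$ the procedure returns $k$ vectors which, after relabeling, satisfy $\|\hat w_h-w_h\|\le20\xi$.

*Proof.* Use coordinates in the basis $(v_j)$. For every unit vector $x$ and every $w$,
$$\|T(x)-xw^\top\|^2=\sum_jx_j^2\|w_j-w\|^2.\tag{7}$$
Every kept vector is therefore within $20\xi\le0.2$ of some $w_j$. The $w_j$ are at least $\sqrt2$ apart. It remains to show that, for each $h$, a vector near $w_h$ is kept.

Let $\Lambda=(T^\top T)^{1/2}=\sum_j\lambda_jv_jv_j^\top$. By Weyl's inequality, some $r$ satisfies $|r-\lambda_h|\le\xi$. A $1$-Lipschitz real function is $1$-Lipschitz on symmetric matrices in Hilbert–Schmidt norm (Kittaneh, 1985). Apply this to $t\mapsto\big||t|-r\big|$ and the symmetric dilations of $\hat T$ and $T$. This gives
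$$\big\|\,|\hat\Lambda-rI|-|\Lambda-\lambda_hI|\,\big\|\le(\sqrt2+1)\xi.$$

Consider the event
$$g_h\in[2K,3K],\qquad \max_{j\ne h}|g_j|\le K,\qquad \|(\hat T-T)(g-g_hv_h)\|\le2\xi.$$
Each of the last two conditions fails with probability at most $1/4$, by a union bound and by Markov's inequality respectively. They are jointly independent of $g_h$. The event thus has probability at least $cK^{-1}e^{-2K^2}\ge ck^{-5}$. With probability at least $1-\delta/2$, it occurs in some trial for every $h$ and its associated $r$.

On this event, the matrix in item 1 is within $9K\xi$ of $A=T(g)-2K|\Lambda-\lambda_hI|$. The matrix $A$ is diagonal, and its entries satisfy
$$a_h\ge2K\lambda_h,\qquad a_j\le K\lambda_h-K|\lambda_j-\lambda_h|\quad(j\ne h).$$
Hence $a_h-a_j\ge K\max(\lambda_h,\lambda_j)$. The eigenvalue $\hat a$ belonging to $x$ is at least $a_h-9K\xi$. It follows that $\hat a-a_j\ge K\|w_j-w_h\|/2$ for $j\ne h$.

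Since $\|(A-\hat aI)x\|\le9K\xi$, identity (7) gives $\|T(x)-xw_h^\top\|\le18\xi$. Thus $\|\hat T(x)-xw_h^\top\|\le19\xi$. The choice $w=\hat T(x)x$ minimizes $\|\hat T(x)-xw^\top\|$, so it is kept. Finally, $w-w_h=(\hat T(x)-xw_h^\top)^\top x$ has norm at most $19\xi$. ∎

## B Proof of Theorem 1

A test between $P^{\otimes m}$ and $P'^{\otimes m}$ with both error probabilities at most $\delta$ requires
$$m\,\mathrm{KL}(P\|P')\ge\log\frac1{4\delta}$$
(Tsybakov, 2009, Theorem 2.2). For $\delta\le1/8$, the right side is at least $\frac13\log(1/\delta)$. An $\epsilon$-accurate estimator yields such a test whenever the two parameter sets differ by more than $2\epsilon$ under every relabeling.

We place our examples on the points given by (K). To extend an example with $n$ components on $n$ symbols to $k$ components, add $k-n$ point masses on the unused symbols. Give each the weight $1/(10k)$, and scale the original weights by the remaining mass $\omega\ge0.9$. The pairwise tables are scaled by $\omega$ and acquire diagonal entries $1/(10k)\ge2\sigma$. The divergence is multiplied by $\omega$. Each new conditional probability vector is at distance at least one from all the others.

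**Part (a), $k\ge4$.** Apply Proposition 1 with $\tau^2=C\sigma$, at $z=2$ and at $z=2+C\epsilon$. Both extended models belong to the stated subclass of $\mathcal M_3(k,\sigma)$. In every view, their embeddings differ by more than $2\epsilon$ under every relabeling. Their divergence is $O(\sigma^3\epsilon^2)$.

For the weights, the second largest weight is $\omega q_3/2$, where $\sqrt{q_3}=1-1/(z^2-z+1)$. Its derivative is bounded below by a positive constant on $[2,2.1]$. The sorted weight vectors therefore also differ by more than $2\epsilon$.

**Part (a), $k=3$.** Use the analogue of (3) on three symbols, with
$$\pi=\frac12\Big(\frac1{1+z^2},\frac{z^2}{1+z^2},1\Big),\qquad \alpha=(z,-1/z,0),\qquad \gamma=(1,1,-1),$$
$$y_1=(\tau^2\tilde\alpha,\tau\gamma),\qquad y_2=y_3=(\alpha,\tau\gamma).$$
Here $\tilde\alpha$ is defined as before. Again $\mathbb E\alpha=\mathbb E\gamma=0$, $\mathbb E\alpha^2=1/2$, $\alpha\gamma=\alpha$ and $\gamma^2=1$. The proofs of items 1 and 2 of Proposition 1 apply with the $\beta$ coordinate deleted. In view 3, the value $\alpha_1=z$ is at distance $z-2$ from $\{2,-\frac12,0\}$. The same choices of $\tau$ and $z$ complete the proof.

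**Part (b).** Use identical views on two symbols. The components are $p_1=(\frac12,\frac12)$ and $p_2=(1-\theta,\theta)$, with weights $1-b$ and $b=C\sigma\le1/2$. For $\theta\in[0,1/4]$, the pairwise table is
$$\succeq b(p_1p_1^\top+p_2p_2^\top)\succeq cbI.$$
Every joint probability is at least $2^{-\ell-1}$. Changing $\theta$ from $0$ to $C\epsilon$ changes each of them by $O(b\epsilon)$. The divergence is thus $O(\sigma^2\epsilon^2)$, while the embeddings differ by more than $2\epsilon$. ∎

## C Proof of Theorem 2

We work on the event (1) and assume that $\zeta\le c$. Apart from the use of Lemma 1, the argument is deterministic.

### C.1 Analysis of the Projection

Let $\Pi_t$ be the projector in Step 1. Since $\mathcal C_{ts}$ has rank $k$, we have $\sigma_{k+1}(\hat{\mathcal C}_{ts})\le\epsilon_0$. Hence $\|(I-\Pi_t)\mathcal C_{ts}\|_{\rm op}\le2\epsilon_0$.

Every $y$ in the span of the $\mu_{t,h}$ equals $\mathcal C_{ts}x$ for some $x$ with $\|x\|\le\|y\|/\sigma$. Thus $\|(I-\Pi_t)y\|\le2\zeta\|y\|$. The projection therefore moves each embedding by at most $2\zeta$, and
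$$\sigma_k(\Pi_s\mathcal C_{st}\Pi_t)\ge(1-4\zeta^2)\sigma\ge\sigma/2.$$
Projection preserves (1) and the bound $\|\mu_{t,h}\|\le1$. Section 5.1 thus applies to the projected vectors, with $\sigma$ halved. We use its notation for them from now on.

### C.2 Analysis of the Second-Order Steps

**Lemma 2 (Diagonal blocks).** Write $\hat\Gamma_t-\Gamma_t=B_tY_tB_t^\top$. Then
$$\|\Omega_t(\hat\Gamma_t-\Gamma_t)\Omega_t\|\lesssim\zeta,\qquad \|Y_t\|\lesssim\eta+\eta^2.$$

*Proof.* Take $t=1$. The errors $E_{st}=\hat M_{st}-M_{st}$ have norm at most $\zeta$, so $\|\hat M_{32}^{-1}\|_{\rm op}\le2$. Expanding $(M_{12}-LM_{32})M_{32}^{-1}(M_{31}-M_{32}R)$ gives the exact identity
$$\Gamma_1=L\hat M_{31}-LE_{31}-E_{12}R+LE_{32}R+(E_{12}-LE_{32})M_{32}^{-1}(E_{31}-E_{32}R).$$
Thus $\Gamma_1$ has the form (6), with $\|F_0\|\le\zeta^2$ and $\|F_i\|\le2\zeta$ for $i\ge1$. This is a feasible point for Step 2, so the minimizer obeys the same bounds up to constants. Subtracting the two representations gives
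$$\hat\Gamma_1-\Gamma_1=D_0+LD_1+D_2R+LD_3R,\qquad \|D_0\|\lesssim\zeta^2,\quad \|D_i\|\lesssim\zeta.$$

Next write
$$L=B_1B_3^{-1}(M_{32}\hat M_{32}^{-1})+E_{12}\hat M_{32}^{-1},\qquad R=(\hat M_{32}^{-1}M_{32})B_2^{-\top}B_1^\top+\hat M_{32}^{-1}E_{31}.$$
The factors in parentheses have operator norm at most $2$. The final term in each expression has norm at most $2\zeta$. Substitution yields
$$Y_1=\sum_{s\in\{1,3\}}\sum_{t\in\{1,2\}}B_s^{-1}\Xi_{st}B_t^{-\top},\qquad \|\Xi_{11}\|\lesssim\zeta^2,\quad \|\Xi_{st}\|\lesssim\zeta.$$
For any matrix $G$, put $G_{ts}=B_t^{-\top}GB_s^{-1}$. Then
$$\operatorname{tr}(Y_1GY_1G)=\sum_{s,t,s',t'}\operatorname{tr}(\Xi_{st}G_{ts'}\Xi_{s't'}G_{t's}).\tag{8}$$

First take $G=I$. *Because $Y_1$ is symmetric*, the left side is $\|Y_1\|^2$. For $s\ne t$, the matrix $G_{ts}=M_{st}^{-1}$ has operator norm at most one, while $\|G_{11}\|_{\rm op}\le1/\sigma$. The factor $G_{11}$ occurs twice only when all four indices equal $1$. Therefore
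$$\|Y_1\|^2\lesssim\zeta^2/\sigma+\zeta^4/\sigma^2=\eta^2+\eta^4.$$

Now take $G=f(Q_1)$. The left side of (8) becomes $\|\Omega_1(\hat\Gamma_1-\Gamma_1)\Omega_1\|^2$. From
$$G=B_1^\top\Omega_1^2B_1=I-B_1^{-1}f(\Gamma_1)B_1^{-\top}$$
we obtain
$$G_{11}=\Omega_1^2,\qquad G_{13}=f(\Gamma_1)M_{31}^{-1},\qquad G_{21}=M_{12}^{-1}f(\Gamma_1),$$
$$G_{23}=M_{32}^{-1}-M_{12}^{-1}f(\Gamma_1)M_{31}^{-1}.$$
All four have operator norm at most $2$, so (8) is $O(\zeta^2)$. ∎

The first bound of Lemma 2 implies
$$\tfrac12\Omega_t^2\preceq\hat\Omega_t^2\preceq2\Omega_t^2.\tag{9}$$

**Lemma 3 (Common coordinates).** The basis $(v_h)$ can be chosen so that, for every $t$,
$$\|\hat V_t-\hat\Omega_tB_t\|\lesssim\zeta,\qquad \|\Omega_t(\hat B_t-B_t)\|\lesssim\zeta.$$

*Proof.* Stack the blocks $V_t=\hat\Omega_tB_t$ into a matrix $V$. By (5) and (9), $V^\top V\succeq I/2$. By (1), (9) and Lemma 2, the block matrix in Step 3 is within $O(\zeta)$ of $VV^\top$. The same is then true of $\hat V\hat V^\top$.

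For matrices of equal size with $k$ columns, Tu et al. (2016, Lemma 5.4) prove that
$$\min_{O^\top O=I}\|\hat V-VO\|^2\le\frac{\|\hat V\hat V^\top-VV^\top\|^2}{2(\sqrt2-1)\sigma_k(V)^2}.$$
Absorbing $O$ into the basis gives the first claim. The second follows from (9). ∎

We fix this basis. So far we have used only $\zeta\le c$.

### C.3 Tensor Perturbation for Three Views

**Lemma 4 (Weighted symmetrization).** If $\eta\le c$, then $\|\hat T-T\|\lesssim\eta$.

*Proof.* Put $\mathbf B=B_1\otimes B_2\otimes B_3$ and $\Omega_{st}=(I+\Gamma_s\otimes\Gamma_t)^{-1/2}$. With the convention of Step 4, define
$$\|A\|_*^2=\sum_{u=1}^3\|(\Omega_{st}\otimes\Omega_u)A\|^2.$$
By Lemma 2, $\Gamma_t/2\preceq\hat\Gamma_t\preceq2\Gamma_t$. The norm used in Step 4 is therefore equivalent to $\|\cdot\|_*$, with universal constants. Since $T$ is feasible,
$$\|\hat{\mathbf B}(\hat T-T)\|_*\lesssim\|\sigma^{-3/2}\hat{\mathcal C}_{123}-\hat{\mathbf B}T\|_*\le\sqrt3\,\eta+\|(\hat{\mathbf B}-\mathbf B)T\|_*.\tag{10}$$

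Let $\Delta_t=\hat B_t-B_t$. The identity $(I+B_tB_t^\top)\Omega_t^2=I$ gives
$$\Delta_t=U_t+B_tU_t',\qquad U_t=\Omega_t^2\Delta_t,\quad U_t'=B_t^\top\Omega_t^2\Delta_t.$$
By Lemma 3, $\|U_t\|,\|U_t'\|\lesssim\zeta$. By (4), both $\Delta_t$ and $\Theta_t:=B_t^{-1}\Delta_t$ have norm $O(\eta)$. In particular, $\lambda_h\|\hat B_tv_h\|\le2\sigma^{-1/2}$.

*The left side of (10).* For every tensor $Z$,
$$\|\mathbf BZ\|_*^2=\sum_u\big\langle Z,\big(f(Q_s\otimes Q_t)\otimes f(Q_u)\big)Z\big\rangle\le3\|Z\|^2.$$
If $Z$ is symmetric, we may permute the modes in each term. Averaging over the exchange of $s$ and $t$, and then using both inequalities in (5), gives
$$\|\mathbf BZ\|_*^2\ge\frac12\Big\langle Z,\Big(I\otimes I\otimes\sum_uf(Q_u)\Big)Z\Big\rangle\ge\frac12\|Z\|^2.$$
Now $\hat{\mathbf B}=\mathbf B\bigotimes_t(I+\Theta_t)$. The two displays imply that, for symmetric $Z$,
$$\|\hat{\mathbf B}Z\|_*\ge(2^{-1/2}-C\eta)\|Z\|\ge\|Z\|/2.$$

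*The right side of (10).* The three terms in the norm are treated alike, so take $u=3$. Split
$$\hat{\mathbf B}-\mathbf B=\hat B_1\otimes\hat B_2\otimes\Delta_3+(\hat B_1\otimes\hat B_2-B_1\otimes B_2)\otimes B_3.$$
The operators $\Omega_{12}$, $\Omega_{12}(B_1\otimes B_2)$ and $\Omega_3B_3$ are contractions. The first summand therefore contributes at most
$$C\|(I\otimes I\otimes\Omega_3\Delta_3)T\|\le C\max_h\lambda_h\,\|\Omega_3\Delta_3\|\lesssim\eta.$$
For the second summand, use the identity
$$\begin{aligned}\hat B_1v\otimes\hat B_2v-B_1v\otimes B_2v={}&U_1v\otimes\hat B_2v+B_1v\otimes U_2v\\&+(B_1\otimes B_2)\big(U_1'v\otimes(I+\Theta_2)v+v\otimes U_2'v\big).\end{aligned}$$
Drop the contraction $\Omega_3B_3$ and use the orthogonality of the $v_h$ in the third mode. The squared contribution is at most
$$\sum_h\lambda_h^2\big\|\Omega_{12}(\hat B_1v_h\otimes\hat B_2v_h-B_1v_h\otimes B_2v_h)\big\|^2\lesssim\frac1\sigma\sum_{t=1}^2\big(\|U_t\|^2+\|U_t'\|^2\big)\lesssim\eta^2.$$
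Here we used that $\lambda_h$, $\lambda_h\|B_1v_h\|$ and $\lambda_h\|\hat B_2v_h\|$ are all $O(\sigma^{-1/2})$. Inserting these bounds in (10) proves the lemma. ∎

*Proof of Theorem 2(a).* The sample size ensures that $\eta\le c\epsilon$. Apply Lemma 1 with $\xi=C\eta$, as Lemma 4 permits. After relabeling, $\|\hat w_h-w_h\|\lesssim\eta$. Since $\|w_h\|=\lambda_h\ge1$, this gives $|\hat\pi_h/\pi_h-1|\lesssim\eta$. By (4),
$$\|\hat\mu_{t,h}-\mu_{t,h}\|\le\sqrt\sigma\,\|\hat B_t\|_{\rm op}\|\hat w_h-w_h\|+\sqrt\sigma\,\lambda_h\|\Delta_t\|\lesssim\eta.$$
The projection adds an error $O(\zeta)$. Steps 2 and 4 are linear least squares problems of size polynomial in $k$. The other steps use polynomially many eigendecompositions. ∎

### C.4 Four or More Views, and Identical Views

*Proof of Theorem 2(b).* The sample size now ensures only that $\zeta\le c\epsilon$. Let $\ell\ge4$, and put
$$S_u=\sum_hv_h\otimes v_h\otimes\mu_{u,h},\qquad V_t=\hat\Omega_tB_t.$$
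Then
$$(\hat\Omega_s\otimes\hat\Omega_t\otimes I)\mathcal C_{stu}/\sigma=(V_s\otimes V_t\otimes I)S_u.$$
By orthogonality of the $v_h$, any matrices $A,A'$ satisfy
$$\|(A\otimes A'\otimes I)S_u\|\le\|A\|\,\|A'\|_{\rm op},$$
and the same holds with the two norms exchanged. Also $\|V_t\|_{\rm op}\le\sqrt2$, by (9). Lemma 3 and (1) now show that the objective in Step 4′ is $O(\zeta^2)$ at $Z=S_u$.

This is where the fourth view is used. For each $s\ne u$, there are at least two indices $t\notin\{s,u\}$. Applying (5) twice gives
$$\sum_{s\ne u}\ \sum_{t\notin\{s,u\}}f(Q_s)\otimes f(Q_t)\succeq\sum_{s\ne u}f(Q_s)\otimes I\succeq I.$$
Together with (9), this yields
$$\sum_{s,t}\|(V_s\otimes V_t\otimes I)Z\|^2\ge\tfrac14\|Z\|^2$$
for every $Z$. Replacing $V$ by $\hat V$ changes the underlying linear map by $O(\zeta)$ in operator norm. Hence $\|\hat S_u-S_u\|\lesssim\zeta$.

Let $\mu_h=(\mu_{1,h},\dots,\mu_{\ell,h})$, and let $S=\sum_hv_h\otimes v_h\otimes\mu_h$ be the stacked tensor. A minimizer $S'$ in Step 5′ exists, because the orthogonal group is compact and the optimal $\hat\mu_j$ depend continuously on the basis. Since $S$ is feasible, $\|S'-S\|\lesssim\zeta$.

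We conclude with the argument of Hoffman and Wielandt (1953). The matrix with entries $\langle v_h,\hat v_j\rangle^2$ is doubly stochastic, so Birkhoff's theorem gives
$$\|S'-S\|^2=\sum_{h,j}\langle v_h,\hat v_j\rangle^2\|\mu_h-\hat\mu_j\|^2\ge\min_p\sum_h\|\mu_h-\hat\mu_{p(h)}\|^2.$$
Adding the projection error proves (2).

Finally, a model with three identical views extends to a model with four identical views. All the pair and triple moments of the extension equal $\mathcal C_{12}$ and $\mathcal C_{123}$. Use $\hat{\mathcal C}_{12}$ for each pair $s<t$, its transpose for each pair $s>t$, and $\hat{\mathcal C}_{123}$ for every triple. These estimates satisfy (1), which is the only property of the sample used above. ∎
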